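\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\newtheorem{cond}{Condition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{A sharp computational threshold for multiple testing\\ using Gaussian scale mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian scale mixtures such as the horseshoe are usually preferred to spike and slab priors on computational grounds. We determine when their posterior can be computed in linear regression. Let the spectrum of the Gram matrix lie in $[1-\Delta,1]$, and let $\chi$ be the largest posterior variance that the prior produces in the one dimensional normal means problem. A known decomposition gives a polynomial time algorithm when $\Delta\chi<1$. We prove that the problem is NP-hard when $\Delta\chi>1$, for every prior. In particular, an i.i.d.\ prior is tractable on all well conditioned designs if and only if it is log-concave, unless $\mathsf{NP}\subset\mathsf{P/poly}$. For all priors satisfying the testing conditions of \citet{Salomond2017}, with $p$ signals among $n$ coordinates, the thresholding rule becomes hard when $\Delta$ is of order $1/\log(n/p)$. The horseshoe and the spike and slab have the same critical value, $2/\log(n/p)$ to first order. Hardness persists for data drawn from the sparse model. On a class of designs with diffuse collinearity we obtain a second sharp threshold for such data, equal to $\sqrt{\pi/\log(n/p)}$ for both priors.
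\end{abstract}

\section{Introduction}

Two families of priors dominate Bayesian inference under sparsity. Spike and slab priors \citep{Castillo2012} give a posterior probability to each null hypothesis, at the price of a sum over $2^n$ models. Gaussian scale mixtures such as the horseshoe \citep{Carvalho2010} replace this sum by an integral, and test by thresholding a posterior shrinkage weight. In the Gaussian sequence model the statistical side of the comparison is largely settled. The Bayes risk of the thresholding rule was studied by \citet{Datta2013} and \citet{Ghosh2017}. Building on \citet{vanderpas2016}, \citet{Salomond2017} gave general conditions on the prior that control both this risk and the sum of the false discovery and false nondiscovery rates (FDR and FNR). The exact minimax value of this sum was found by \citet{Abraham2024}, and horseshoe type procedures attain it \citep{Paul2025,Banerjee2026}.

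The reason for wanting the second family is computational. \citet{Salomond2017} ends by proposing to carry his results to more complex models, on the ground that scale mixtures are easier to compute with than spike and slab priors. In the sequence model both posteriors factorize given the hyperparameters, so the issue arises when the coordinates interact. One step of the Gibbs sampler is then cheap \citep{Bhattacharya2016}, but this says nothing about the number of steps. In this paper we ask for which priors and which designs the thresholding rule can be computed at all in polynomial time.

We work in the linear model
\begin{equation}\label{eq:model}
Y=A\theta+Z,\qquad Z\sim\mathcal N(0,I),\quad\theta\in\R^n,
\end{equation}
with the prior
\begin{equation}\label{eq:prior}
\theta_i\mid\sigma_i^2\sim\mathcal N(0,\sigma_i^2),\qquad\sigma_i^2\sim G,
\end{equation}
independently over $i$. Here $G$ is a probability measure on $[0,\infty)$. It may have an atom at $0$, so that spike and slab priors are included. The shrinkage weights and the thresholding rule are
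\[
\kappa_i=\frac{\sigma_i^2}{1+\sigma_i^2},\qquad M_i=\E(\kappa_i\mid Y),\qquad\xi_i=\1\{M_i>\alpha\}.
\]
The posterior depends on $(A,Y)$ only through $X=A^\top Y$ and $J=I-A^\top A$, so we take $A$ to be square. For $0<\Delta<1$ we consider the designs
\[
\mathcal D_n(\Delta)=\{A:(1-\Delta)I\preceq A^\top A\preceq I\}.
\]
The upper bound is a normalization, obtained by rescaling $\theta$. The sequence model is the limit $\Delta=0$.

The answer is expressed through two quantities of the sequence model. Let $v(x)$ be the posterior variance of $\theta_1$ given $\theta_1+Z_1=x$, and put
\begin{equation}\label{eq:chi}
\chi=\sup_xv(x),\qquad\bar v=v*\phi,\qquad\bar\chi=\sup_x\bar v(x).
\end{equation}
Our results are the following.
\begin{itemize}
\item For arbitrary data, the computational threshold is $\Delta\chi=1$ (Theorems \ref{thm:fixed} and \ref{thm:sparse}). Hence log-concave priors are the only i.i.d.\ priors that are tractable on all well conditioned designs (Corollary \ref{cor:logconcave}). The horseshoe with its usual hyperprior is hard for every $\Delta>0$ (Theorem \ref{thm:hier}).
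\item For data drawn from \eqref{eq:model} with a sparse parameter, the rule is hard when $\Delta\bar\chi>1$. This is sharp on a class of designs with diffuse collinearity (Theorem \ref{thm:random}).
\item The conditions of \citet{Salomond2017} force $\chi\asymp\log(n/p_n)$ and $\bar\chi\asymp\sqrt{\log(n/p_n)}$, where $p_n$ is the number of signals. Thus every prior in his class is hard on designs whose condition number tends to one. The leading constants are the same for the horseshoe and for the spike and slab (Proposition \ref{prop:chi}).
\item There are problems on which thresholded least squares has vanishing FDR and FNR, while it is hard to tell whether the horseshoe rule finds almost all of the signals or almost none (Theorem \ref{thm:fnr}).
\end{itemize}

The algorithm for $\Delta\chi<1$ is not new. It rests on the Hubbard--Stratonovich decomposition, used for spin systems by \citet{Bauerschmidt2019} and for sparse regression by \citet{Montanari2024}. What we add for arbitrary data is that no other algorithm can pass the point where this one stops. The closest lower bounds concern the Ising model, whose coordinates are $\pm1$. There the spectral condition of \citet{Eldan2022} is optimal, as shown by \citet{Kunisky2024} under an average case conjecture and by \citet{Galanis2024} through NP-hardness. From the latter paper, and from \citet{Sly2010}, we borrow the idea of storing one bit in the two phases of a large block of coordinates. \citet{Bruna2024} also use the Ising model to show that posterior sampling can be hard. Our setting requires a different analysis. The coordinates are unbounded, the prior is arbitrary and may depend on $n$, the phases need not be symmetric, nondegenerate or two in number, and the data may be random. On the positive side, \citet{Yang2016} and \citet{Kumar2025} give polynomial time algorithms for spike and slab priors under assumptions on the design and on the parameter. We know of no earlier lower bound for the horseshoe that applies to all algorithms.

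Section \ref{sec:cond} states the conditions on the prior and defines the computational problems. Sections \ref{sec:det} and \ref{sec:random} give the results for deterministic and for random data. The proofs are in Section \ref{sec:proofs}, with the one dimensional estimates in the appendices.

\paragraph{Notations} The standard normal density is $\phi$, and $\|\cdot\|$ is the Euclidean or the operator norm. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that does not depend on $n$, $a\asymp b$ if also $b\lesssim a$, and $a\sim b$ if $a/b\to1$. The value of $C$ may change from line to line.

\section{Prior conditions}\label{sec:cond}

For any prior on $\theta_1$ let
\[
\psi(x)=\log\frac{\E\,e^{x\theta_1-\theta_1^2/2}}{\E\,e^{-\theta_1^2/2}} .
\]
This function is smooth and convex, $\psi''=v$, and $\psi(x)\le x^2/2+C$. For the prior \eqref{eq:prior}, let $P_x$ be the law of $\kappa=\kappa_1$ given $\theta_1+Z_1=x$, with expectation $E_x$, and let $m_x=E_x\kappa$. Then
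\[
\psi(x)=\log E_0\,e^{\kappa x^2/2},\qquad dP_x=e^{\kappa x^2/2-\psi(x)}\,dP_0 .
\]
Since $0\le\kappa<1$, differentiation gives
\begin{equation}\label{eq:psi}
0\le\psi(x)\le\frac{x^2}2,\quad\psi'(x)=xm_x,\quad v(x)=m_x+x^2\Var_x(\kappa),\quad|v'(x)|\le(1+|x|)^3 .
\end{equation}
The weight $m_x$ is nondecreasing in $|x|$, and we denote its limit by $m_\infty$.

Sparse priors are indexed by a level $\tau\to0$. We write $\ell=\log(1/\tau)$. The first condition asks that the prior can accommodate large signals, and the second that it shrinks noise.

\begin{cond}\label{cond1}
There are constants $K\ge1$, $u_*\ge1$ and $b_0,C_0>0$ such that $C_0\,G([u,u+1])\ge\tau^Ke^{-b_0u}$ for all $u\ge u_*$.
\end{cond}

\begin{cond}\label{cond2}
$m_0\lesssim\tau\ell$.
\end{cond}

These are implied by Conditions 1--3 of \citet{Salomond2017}. His Condition 1 contains our Condition \ref{cond1}. Moreover
\[
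m_0=\frac{\int u(1+u)^{-3/2}\,G(du)}{\int(1+u)^{-1/2}\,G(du)},
\]
and his Condition 2 bounds the denominator from below, while his Condition 3 bounds the numerator by a multiple of $\tau\ell$.

Two examples satisfy our conditions with $K=1$. The first is the horseshoe,
\begin{equation}\label{eq:hs}
G_\tau(du)=\frac{\tau\,du}{\pi\sqrt u\,(\tau^2+u)} .
\end{equation}
The second is the spike and slab $G=(1-\tau)\delta_0+\tau G_1$, where $G_1$ is exponential (Laplace slab) or inverse gamma (Student or Cauchy slab).

\begin{prop}\label{prop:chi}
Assume Conditions \ref{cond1} and \ref{cond2}, and let $\tau\to0$.
\begin{enumerate}
\item[(i)] We have $\chi\asymp\ell$ and $\bar\chi\asymp\sqrt\ell$, and both suprema in \eqref{eq:chi} are attained in $[0,2\ell]$. Also $m_x\to0$ for bounded $x$, and $m_x\to1$ if $x/\sqrt\ell\to\infty$.
\item[(ii)] If $K=1$, then
\[
\chi\sim\ell/2,\qquad\bar\chi\sim\sqrt{\ell/\pi}.
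\]
Furthermore there is $t$, with $\sqrt{2\ell}-o(1)\le t\le\sqrt{2\ell}+O(1)$, such that $m_{t-1}\to0$, $m_{t+1}\to1$ and, uniformly in $x$,
\begin{equation}\label{eq:vbar}
\bar v(x)=t\{\phi(x-t)+\phi(x+t)\}+o(t).
\end{equation}
\end{enumerate}
\end{prop}

The proof is in Appendix \ref{app:chi}. Whenever a theorem below assumes the two conditions, we take
\[
\tau=p_n/n,\qquad p_n=n^{1-\beta+o(1)}\quad\text{for some }\beta\in(0,1),
\]
and we write $\chi_n$ and $\bar\chi_n$. We now say what we mean by easy and hard.

\begin{defn}
The weights are \emph{tractable} on a class of inputs if a randomized algorithm, given $\eta\in(2^{-n},1)$, returns all the $M_i$ to within $\eta$ with probability at least $1-\eta$, using a number of operations polynomial in $n$, $1/\eta$ and $\log(2+\|Y\|)$. Sampling is tractable if, at the same cost, one can draw $\theta$ from a law within total variation distance $\eta$ of the posterior. As usual in the sampling literature, real arithmetic and one dimensional computations have unit cost. The latter are evaluations of $\psi$, $\psi'$ and $m$, and draws from the one dimensional posterior.
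\end{defn}

The lower bounds concern much weaker goals.

\begin{defn}
Fix $\alpha_-<\alpha_+$. The \emph{testing problem} is to output, with probability at least $2/3$, a vector $\xi$ such that $\xi_i=0$ whenever $M_i\le\alpha_-$ and $\xi_i=1$ whenever $M_i\ge\alpha_+$. The \emph{sampling problem} is to draw $\theta$ within total variation distance $1/4$ of the posterior. A problem is \emph{hard} if a randomized polynomial time Turing machine solving it for all large $n$ would imply $\mathsf{NP}\subset\mathsf{P/poly}$.
\end{defn}

This is NP-hardness under nonuniform reductions \citep[see][]{Arora2009}. With this definition we need no computability assumption on the prior. The machine reads polynomially many digits of its input. It may also consult any table of polynomial size that depends only on $n$ and the prior, so the difficulty does not come from one dimensional integrals.

\section{Deterministic data}\label{sec:det}

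In this section $Y$ is an arbitrary vector. We begin with a prior that does not depend on $n$. It need not be a scale mixture.

\begin{thm}\label{thm:fixed}
Let the $\theta_i$ be i.i.d.\ from a fixed law on $\R$, and let $0<\Delta<1$.
\begin{enumerate}
\item[(i)] If $\Delta\chi<1$, sampling is tractable on $\mathcal D_n(\Delta)$.
\item[(ii)] If $\Delta\chi>1$, the sampling problem is hard on $\mathcal D_n(\Delta)$.
\end{enumerate}
For a prior of the form \eqref{eq:prior}, the weights are tractable in case (i), and in case (ii) the testing problem is hard whenever $m_0<\alpha_-<\alpha_+<m_\infty$.
\end{thm}

Log-concavity of the prior is the classical sufficient condition for efficient computation. The theorem shows that it is also necessary.

\begin{cor}\label{cor:logconcave}
Let the $\theta_i$ be i.i.d.\ from a fixed law, and consider the classes of designs $\{A:\lambda_-I\preceq A^\top A\preceq\lambda_+I\}$ with $0<\lambda_-<\lambda_+<\infty$. If the law is log-concave, sampling is tractable on each of these classes. Otherwise the sampling problem is hard on one of them.
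\end{cor}

We turn to sparse priors.

\begin{thm}\label{thm:sparse}
Let the prior \eqref{eq:prior} satisfy Conditions \ref{cond1} and \ref{cond2}.
\begin{enumerate}
\item[(i)] If $\limsup\Delta_n\chi_n<1$, the weights are tractable on $\mathcal D_n(\Delta_n)$.
\item[(ii)] If $\liminf\Delta_n\chi_n>1$, the testing problem is hard on $\mathcal D_n(\Delta_n)$ for all $0<\alpha_-<\alpha_+<1$.
\end{enumerate}
The critical value $1/\chi_n$ is of order $1/\log(n/p_n)$. If $K=1$ it equals $(2+o(1))/\log(n/p_n)$.
\end{thm}

Beyond the critical value, one cannot even separate weights below $0.01$ from weights above $0.99$. Removing the atom of the spike and slab in favour of the horseshoe leaves this value unchanged to first order, and no choice of prior within the conditions changes its order.

In practice the level $\tau$ is often given a half-Cauchy prior. This does not help.

\begin{thm}\label{thm:hier}
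Consider the horseshoe \eqref{eq:hs} with $\tau\sim\Pi$, where $\Pi$ is a fixed law on $(0,\infty)$ whose support accumulates at $0$. For every $\Delta\in(0,1)$ and all $0<\alpha_-<\alpha_+<1$, the testing problem is hard on $\mathcal D_n(\Delta)$.
\end{thm}

\section{Data from the sparse model}\label{sec:random}

One may object that a statistician never sees a worst case $Y$. We now let $Y=A\theta^*+Z$ for a deterministic $\theta^*$, and the algorithm is allowed to fail on atypical values of the noise. In the testing problem, the probability $2/3$ is then taken over both the noise and the algorithm, for each pair $(A,\theta^*)$. We restrict the designs further, to
\[
\mathcal F_n(\Delta)=\Big\{A\in\mathcal D_n(\Delta):\ \rank(J)\,\max_iJ_{ii}\le(\log n)^{-3}\Big\}.
\]
Such a design is orthonormal except in a few directions, each spread over many columns. Its column norms tend to one and its pairwise correlations tend to zero.

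\begin{thm}\label{thm:random}
Let the prior \eqref{eq:prior} satisfy Conditions \ref{cond1} and \ref{cond2}. Let $A$ range over $\mathcal F_n(\Delta_n)$, and $\theta^*$ over the vectors with at most $p_n$ nonzero coordinates and $\|\theta^*\|\le n$.
\begin{enumerate}
\item[(i)] If $\limsup\Delta_n\bar\chi_n<1$, the weights are tractable on an event whose probability tends to one, uniformly in $(A,\theta^*)$.
\item[(ii)] If $\liminf\Delta_n\bar\chi_n>1$, the testing problem is hard for all $0<\alpha_-<\alpha_+<1$.
\end{enumerate}
The critical value $1/\bar\chi_n$ is of order $1/\sqrt{\log(n/p_n)}$. If $K=1$ it equals $(1+o(1))\sqrt{\pi/\log(n/p_n)}$.
\end{thm}

Part (ii) holds a fortiori on $\mathcal D_n(\Delta_n)$. The noise helps by replacing $v$ with its Gaussian average, but the critical condition number still tends to one.

Our last result shows that the difficulty is not confined to a few coordinates, nor to problems that are statistically delicate. Recall that the FDR is the expected fraction of nulls among the rejections, and the FNR is the expected fraction of signals that are not rejected.

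\begin{thm}\label{thm:fnr}
Assume Conditions \ref{cond1} and \ref{cond2} with $K=1$. Let $\alpha\in(0,1)$ and $\Delta_n\sqrt{\log n}\to\infty$. There are two families $\mathcal P_n^0$ and $\mathcal P_n^1$ of pairs $(A,\theta^*)$, with $A\in\mathcal F_n(\Delta_n)$, such that the following hold uniformly.
\begin{enumerate}
\item[(i)] Each $\theta^*$ has $p_n(1-o(1))$ nonzero coordinates, and these exceed $\sqrt{2\log(n/p_n)}$ by an amount tending to infinity. Thresholding the least squares estimator at $\sqrt{2\log(n/p_n)}$ gives $\mathrm{FDR}+\mathrm{FNR}\to0$.
\item[(ii)] The FNR of the rule $\1\{M_i>\alpha\}$ tends to $0$ on $\mathcal P_n^1$ and to $1$ on $\mathcal P_n^0$.
\item[(iii)] Deciding from $(A,\theta^*,Y)$ to which family the pair belongs is hard.
\end{enumerate}
\end{thm}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the positive results}

Both directions use the following representation \citep{Bauerschmidt2019,Montanari2024}.

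\begin{lem}\label{lem:HS}
Let $J=BB^\top$, where $B$ is an $n\times k$ matrix. Draw $g\in\R^k$ with density proportional to $e^{-U}$, where
\[
U(g)=\frac{\|g\|^2}2-\sum_{i=1}^n\psi\big(X_i+(Bg)_i\big).
\]
Given $g$, draw the coordinates independently from the one dimensional posteriors at the observations $X_i+(Bg)_i$. The result follows the posterior in model \eqref{eq:model}. In particular $M_i$ is the mean of $m_{X_i+(Bg)_i}$.
\end{lem}

\begin{proof}
The likelihood is proportional to
\[
e^{X^\top\theta-\|\theta\|^2/2+\|B^\top\theta\|^2/2}=(2\pi)^{-k/2}\int e^{-\|g\|^2/2}\prod_ie^{(X_i+(Bg)_i)\theta_i-\theta_i^2/2}\,dg.
\]
Multiply by the prior and apply Fubini's theorem.
\end{proof}

We also use a standard fact \citep{Dwivedi2019}. If $U$ is $\mu_-$-strongly convex and $\nabla U$ is $\mu_+$-Lipschitz, then the law proportional to $e^{-U}$ can be sampled within total variation $\eta$ using a number of evaluations of $U$ and $\nabla U$ polynomial in $k$, $\mu_+/\mu_-$ and $\log(1/\eta)$. The chain is started near the minimizer of $U$, which gradient descent finds at a cost logarithmic in $\|\nabla U(0)\|$. Since $0\le m\le1$, averaging $O(\eta^{-2}\log(n/\eta))$ independent draws then gives all the weights.

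\subsubsection{Theorems \ref{thm:fixed}(i) and \ref{thm:sparse}(i)}

We have $\nabla^2U(g)=I-B^\top\operatorname{diag}\{v(X_i+(Bg)_i)\}B$, with $0\le v\le\chi$ and $\|B\|^2\le\Delta$. Hence $(1-\Delta\chi)I\preceq\nabla^2U\preceq I$, and the fact above applies.

\subsubsection{Theorem \ref{thm:random}(i)}

Suppose that $\Delta_n\bar\chi_n\le1-\eps$, and take $k=\rank(J)\ge1$. Since
\[
(I-J)^{1/2}-I=-BB^\top\{I+(I-J)^{1/2}\}^{-1},
\]
we may write $X=X^0+Z'+B\zeta$, where $X^0=(I-J)\theta^*$, $Z'\sim\mathcal N(0,I)$ and $\|\zeta\|\le\|Z'\|$. For $g\in\R^k$ and a unit vector $e\in\R^k$ put
\[
V(g,e)=\sum_i(Be)_i^2\,v\big(X_i^0+Z_i'+(Bg)_i\big),
\]
so that $e^\top\nabla^2U(g)e=1-V(g+\zeta,e)$.

For fixed $(g,e)$ the summands are independent, the $i$th lies in $[0,\chi_n(Be)_i^2]$, and $\E V(g,e)\le\Delta_n\bar\chi_n\le1-\eps$. By Proposition \ref{prop:chi},
\[
\chi_n^2\sum_i(Be)_i^4\le\chi_n^2\,\Delta_n\max_iJ_{ii}\lesssim\frac1{k(\log n)^{3/2}} .
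\]
Hoeffding's inequality gives $\P\{V(g,e)>1-2\eps/3\}\le\exp\{-k(\log n)^{3/2}/C\}$. On the event $\|Z'\|\le n$, \eqref{eq:psi} shows that $V$ is $Cn^6$-Lipschitz on $\{\|g\|\le3n^2,\ \|e\|=1\}$. This set has an $n^{-7}$-net with at most $e^{Ck\log n}$ points. By a union bound, with probability tending to one,
\[
\|X\|\le2n\qquad\text{and}\qquad\nabla^2U(g)\succeq(\eps/2)I\quad\text{for all }\|g\|\le2n^2 .
\]

On this event let $\tilde U(g)=U(g)+\chi_n(\|g\|-n^2)_+^2$. The added term is convex, its gradient is $2\chi_n$-Lipschitz, and its Hessian is at least $\chi_nI$ when $\|g\|\ge2n^2$. So $\tilde U$ is $(\eps/2)$-strongly convex on $\R^k$, and the corresponding law can be sampled. Finally $\Delta_n\le1/4$ for large $n$, so \eqref{eq:psi} gives $\|g\|^2/4-\|X\|^2\le U(g)\le\|g\|^2/2$. The law proportional to $e^{-U}$ therefore gives mass at most $e^{-n^3}$ to $\{\|g\|>n^2\}$. It is within $e^{-n^3}$ in total variation of the law proportional to $e^{-\tilde U}$. \qed

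\subsection{The reduction}\label{sec:reduction}

The idea is that a large block of weakly coupled coordinates has two equally likely states as soon as $\Delta v>1$ somewhere. Much weaker couplings between blocks then make the posterior select the solution of a combinatorial problem.

We treat two cases together. In the \emph{deterministic case}, $\Psi=\psi$ and $Z=0$. In the \emph{random case}, the prior is a scale mixture, $\Psi=\psi*\phi$ and $Z\sim\mathcal N(0,I)$. The prior is either fixed or a scale mixture depending on $n$. We write $\Delta=\Delta_n$ and assume that, for a fixed $\eps\in(0,1]$,
\begin{equation}\label{eq:hyp}
\Delta\,\Psi''(u_n)\ge1+\eps .
\end{equation}
Here $u_n$ is a constant for a fixed prior, and $0\le u_n\le n^{o(1)}$ otherwise. When no sparsity level is specified, we put $p_n=n$.

Let $c_*>0$ be a small constant and set
\[
r=\lfloor n^{c_*}\rfloor,\qquad k=r^2+r,\qquad N=\lfloor(p_n-1)/k\rfloor .
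\]
We call a quantity \emph{moderate} if it is at most $r^Cn^{o(1)}$ for an absolute constant $C$, and \emph{negligible} if it is at most $N^{-1/7}$ times a moderate quantity. These bounds will be uniform over the graphs introduced next. Only finitely many exponents $C$ occur. We fix $c_*$, depending on $\beta$, so small that all negligible quantities below tend to zero.

\subsubsection{A combinatorial problem}

It is NP-complete to decide whether a graph on $r$ vertices has an independent set of a given size $r_0\le r$. Given such an instance, introduce $k$ variables: the \emph{switches} $s_1,\dots,s_{r^2}$, and $y_l=s_{r^2+l}$ for each vertex $l$. Define
\[
f(s)=-2\sum_ly_l+4\sum_{\text{edges }ll'}y_ly_{l'}+(1-s_1)\Big(4\sum_ly_l-2r_0+1\Big)+\sum_{j=2}^{r^2}(s_1+s_j-2s_1s_j).
\]
Let $f_*$ be the minimum of $f$ on $\{0,1\}^k$. At a minimizer all switches are equal, because of the last sum. With $s_1=1$ the minimum is $-2$ times the independence number, since deleting an endpoint of a selected edge lowers $f$. With $s_1=0$ it is $-2r_0+1$. Hence \emph{in every minimizer all switches equal $1$ if the answer is yes, and all equal $0$ if the answer is no}.

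The absolute values of the coefficients of $f$ sum to at most $S_0=20r^2$. Put
\[
\tilde f(s)=f(s)+(2S_0+2)\sum_{j=1}^ks_j(1-s_j).
\]
The corresponding sum for $\tilde f$ is at most $S=S_0+2k(2S_0+2)$. For $s\in\R^k$, let $\bar s$ be its projection on $[0,1]^k$, let $\hat s$ be a nearest vertex of the cube, and let $z=\|s-\bar s\|_\infty$. On the cube the partial derivatives of the multilinear polynomial $f$ are bounded by $S_0$. Also $\bar s_j(1-\bar s_j)\ge|\bar s_j-\hat s_j|/2$. Therefore
\begin{equation}\label{eq:round}
\tilde f(s)\ge f(\hat s)+\|\bar s-\hat s\|_1-S(2z+z^2).
\end{equation}

\subsubsection{The energy}

Let $\delta=(\log n)^{-2}$ and $\omega=\delta/(16S)$. Lemma \ref{lem:well} provides numbers $c$, $a<b$ and $\gamma$, and an affine function $\mathcal L$ of slope $h$, with the following property. If $d=b-a$ and
\[
W(s)=cu^2/2-\Psi(u)-\mathcal L(u),\qquad u=a+ds,
\]
then $W(0)=W(1)=0$ and $W(s)\ge\gamma\,(\dist(s,[0,1])-\omega)_+^2$ for all real $s$. Put $\lambda=\gamma\omega/(16S)$ and
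\[
H(s)=\sum_{j=1}^kW(s_j)+\lambda\{\tilde f(s)-f_*\},\qquad s\in\R^k .
\]
This function vanishes at the vertices that minimize $f$. Let $\mathcal M$ be the set of points within $\delta$ of such a vertex in the supremum norm. We claim that
\begin{equation}\label{eq:gap}
H(s)\ge\rho\,(1+\|s\|_\infty^2)\quad\text{for all }s\notin\mathcal M,\qquad\text{with $1/\rho$ moderate.}
\end{equation}
Suppose first that $z\le2\omega$. Then either $f(\hat s)\ge f_*+1$ or $\|\bar s-\hat s\|_1\ge\delta-2\omega$, and \eqref{eq:round} gives $H(s)\ge\lambda(\delta-8S\omega)=\lambda\delta/2$. Suppose next that $z>2\omega$. Then $\sum_jW(s_j)\ge\gamma z^2/4$ and $2z+z^2\le2z^2/\omega$, so \eqref{eq:round} gives $H(s)\ge\gamma z^2/8$. Since $\|s\|_\infty\le1+z$, and $1/\gamma$, $1/\omega$ and $1/\lambda$ are moderate, \eqref{eq:gap} follows.

From now on $u,s\in\R^k$ are related by $u_j=a+ds_j$. We have $H(s)=Q(u)-\sum_j\Psi(u_j)$, where
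\[
Q(u)=\sum_j\{cu_j^2/2-\mathcal L(u_j)\}+\lambda\{\tilde f(s)-f_*\}
\]
is a quadratic polynomial with Hessian $cI+\lambda d^{-2}\nabla^2\tilde f$. Lemma \ref{lem:well} gives $c\ge(1+\eps/4)/\Delta$ and $\gamma\le\eps d^2/(8\Delta)$, whence
\begin{equation}\label{eq:small}
\lambda d^{-2}\|\nabla^2\tilde f\|\le2\lambda Sd^{-2}\le\eps\omega/(64\Delta).
\end{equation}
We can therefore write
\begin{equation}\label{eq:Q}
Q(u)=\tfrac12(u-x)^\top\Gamma^{-1}(u-x)+\text{const},\qquad0\prec\Gamma\preceq\frac\Delta{1+\eps/8}\,I .
\end{equation}
Here $\|x\|$ and $\|\Gamma^{-1}\|$ are moderate. The unknown number $f_*$ only enters the constant.

\subsubsection{The design and the data}

Choose disjoint blocks $I_1,\dots,I_k\subset\{1,\dots,n\}$ of size $N$, and one further index $i_0$, the \emph{probe}. Let $L=(\log n)/d$. Let $D$ be the $n\times k$ matrix with $D_{ij}=1$ for $i\in I_j$, $D_{i_01}=L$, and all other entries zero. With $e_{i_0}$ the basis vector of the probe, define
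\begin{gather*}
J=N^{-1}D\Gamma D^\top,\qquad A=(I-J)^{1/2},\\
\theta^*=(I-J)^{-1}(Dx-La\,e_{i_0}),\qquad Y=A\theta^*+Z .
\end{gather*}
We may also omit the probe by taking $L=0$.

For large $n$ we have $\|J\|\le(1+L^2/N)\|\Gamma\|\le\Delta/(1+\eps/9)$. Moreover $\rank(J)\max_iJ_{ii}\le k(1+L^2)/N$. Hence $A\in\mathcal F_n(\Delta)$. The vector $\theta^*$ is supported on the blocks and the probe, so it has at most $p_n$ nonzero coordinates. Its norm is at most $\sqrt N$ times a moderate quantity, and so is less than $n$.

\begin{lem}\label{lem:main}
The posterior is a mixture, over a random vector $s\in\R^k$, of products of one dimensional posteriors. Given $s$, the observation at $i\in I_j$ is $Z_i+a+ds_j$, and the observation at the probe is $Z_{i_0}+Lds_1$. With probability tending to one over $Z$, the law of $s$ gives mass $1-o(1)$ to $\mathcal M$, uniformly over the instances.
\end{lem}

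\begin{proof}
The symmetric matrix $A-I$ has norm at most one, and its range lies in that of $D$. So $(A-I)Z=D\zeta$, where $\sqrt N\|\zeta\|$ is at most the norm of the projection of $Z$ on this range. With probability tending to one, $\|\zeta\|\le\sqrt kN^{-1/4}$. We have
\[
X=Z+D(x+\zeta)-La\,e_{i_0}.
\]
Apply Lemma \ref{lem:HS} with $B=N^{-1/2}D\Gamma^{1/2}$, and change variables to $u=x+\zeta+N^{-1/2}\Gamma^{1/2}g$. Then $X+Bg=Z+Du-La\,e_{i_0}$, which gives the stated observations. By \eqref{eq:Q}, the density of $s$ is proportional to $e^{-N\{H(s)+R(s)\}}$, where
\[
R(s)=Q(u-\zeta)-Q(u)-\sum_{j=1}^k\Big\{\frac1N\sum_{i\in I_j}\psi(u_j+Z_i)-\Psi(u_j)\Big\}-\frac1N\psi(Z_{i_0}+Lds_1).
\]
We bound the first difference using the bound on $\zeta$, the sum using Lemma \ref{lem:ulln} and Markov's inequality, and the last term using $|\psi(y)|\le C(1+y^2)$. In the deterministic case only the last term is present. With probability tending to one,
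\begin{equation}\label{eq:R}
\sup_s\frac{|R(s)|}{1+\|s\|_\infty^2}\quad\text{is negligible.}
\end{equation}

The ratio of this supremum to $\rho$ is also negligible. By \eqref{eq:gap}, for large $n$,
\[
\int_{\mathcal M^c}e^{-N(H+R)}\le e^{-N\rho/2}\int e^{-N\rho\|s\|^2/(2k)}\,ds\le e^{-N\rho/2}.
\]
The gradient of $H$ is moderate on $[-2,2]^k$. Hence $H+R\le\rho/4$ on a cube of side $1/n$ centred at a minimizing vertex. The mass of $\mathcal M^c$ is thus at most $n^ke^{-N\rho/4}$. This tends to zero, because $k\log n/(N\rho)$ is negligible.
\end{proof}

The proof uses $R$ only through \eqref{eq:R}, so the conclusion survives any further perturbation of that size.

\subsubsection{Cost of the reduction}\label{sec:cost}

The numbers $c,a,d,h,\lambda,L$ depend on $n$ and on the prior, but not on the graph. We take polynomially many of their digits as advice. From the advice and the graph, $\Gamma$, $x$, $A$ and $\theta^*$ are computed to polynomially many digits in polynomial time. We round $A=I-N^{-1}D\Gamma'D^\top$ by rounding the symmetric $k\times k$ matrix $\Gamma'$, which preserves the form of $J$. Rounding changes $\Gamma$ and $X$ by exponentially small amounts, and this is absorbed in \eqref{eq:R}. In the random case, the digits of $Y$ that the machine reads are simulated with exponentially small error in total variation.

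Given a graph on $r$ vertices, we take $n=\lceil r^{1/c_*}\rceil$, which is polynomial in $r$. Suppose that a polynomial time procedure recovers the common value of the switches from $(A,\theta^*,Y)$ with probability at least $2/3-o(1)$. Then the independent set problem lies in $\mathsf{BPP/poly}=\mathsf{P/poly}$. To prove hardness it is therefore enough to exhibit such a procedure.

\subsection{Proof of the negative results}

\subsubsection{Theorems \ref{thm:fixed}(ii), \ref{thm:sparse}(ii) and \ref{thm:random}(ii)}

We use the deterministic case for the first two theorems and the random case for the third. Hypothesis \eqref{eq:hyp} holds by the definition of $\chi$ for a fixed prior, and by Proposition \ref{prop:chi}(i) otherwise.

For $s\in\mathcal M$, the observation at the probe is $Z_{i_0}+o(1)$ if the answer is no, and $Z_{i_0}+\log n+o(1)$ if it is yes. For a fixed scale mixture, Lemma \ref{lem:main} thus gives $M_{i_0}\to m_0$ or $M_{i_0}\to m_\infty$ respectively. Under Conditions \ref{cond1} and \ref{cond2}, Proposition \ref{prop:chi}(i) gives $M_{i_0}\to0$ or $M_{i_0}\to1$ in probability. In all cases the coordinate $\xi_{i_0}$ of a solution to the testing problem reveals the answer.

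For the sampling problem with a general fixed prior, omit the probe. Given $s\in\mathcal M$, the $\theta_i$ with $i\in I_1$ are i.i.d.\ with mean $\psi'(a+ds_1)$ and bounded variance. Their average is $\psi'(a)+o_P(1)$ or $\psi'(b)+o_P(1)$, according to the answer. As $W'(0)=W'(1)=0$, these two values are $ca-h$ and $cb-h$, and their difference $cd$ is bounded away from zero. One approximate draw reveals the answer with probability at least $3/4-o(1)$. \qed

\subsubsection{Corollary \ref{cor:logconcave}}

Replace $(A,\theta)$ by $(A/\sqrt{\lambda_+},\sqrt{\lambda_+}\,\theta)$. The class becomes $\mathcal D_n(1-\lambda_-/\lambda_+)$. Up to a constant, $\psi(x)-x^2/2$ is the logarithm of the marginal density of one observation. So the rescaled prior has $\chi\le1$ if and only if the original prior convolved with $\mathcal N(0,1/\lambda_+)$ is log-concave.

Log-concavity is preserved by convolution. A log-concave prior therefore has $\chi\le1$ for all $\lambda_+$, and Theorem \ref{thm:fixed}(i) applies. Log-concavity is also preserved by weak limits. Any other prior therefore has $\chi>1$ for some $\lambda_+$, and Theorem \ref{thm:fixed}(ii) applies when $\lambda_-/\lambda_+<1-1/\chi$. \qed

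\subsubsection{Theorem \ref{thm:hier}}

We append orthogonal coordinates whose data determine $\tau$ very precisely. A subscript or superscript $\tau$ refers to the prior \eqref{eq:hs}. By Proposition \ref{prop:chi} and continuity in $\tau$, there are a point $u_0\ge0$ and a compact interval $\mathcal T\subset(0,\infty)$, whose interior has positive $\Pi$-measure, such that $\Delta v_\tau(u_0)\ge2$ and $m_0^\tau\le\alpha_-/2$ for $\tau\in\mathcal T$.

The function $F(\tau)=\P_\tau(|\theta_1+Z_1|>1)$ has a continuous positive derivative. Draw $\tau\sim\Pi$, and then a sample $X'$ of size $N^4$ from the marginal law of $\theta_1+Z_1$ given $\tau$. Let $\hat F$ be the fraction of its entries larger than one in absolute value. By Hoeffding's inequality,
\[
\E\,\Pi\big(|F(\tau)-\hat F|>1/N\,\big|\,X'\big)\le2e^{-2N^2}.
\]
With probability bounded away from zero, $\hat F\in F(\mathcal T)$ and $\max_i|X_i'|\le N^5$. By Markov's inequality there exist a vector $X'$ with entries bounded by $N^5$ and a point $\tau_n\in\mathcal T$ such that
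\begin{equation}\label{eq:pin}
\Pi\big(|\tau-\tau_n|>C/N\,\big|\,X'\big)\le e^{-N^2}.
\end{equation}
We add $X'$ to the advice. By \eqref{eq:psi}, rounding it changes the likelihood by a factor $1+o(1)$, uniformly in $\tau$.

Run the deterministic construction with $p_n=n$ and the prior $G_{\tau_n}$. Use the design $\operatorname{diag}(A,I)$, of dimension $n+N^4$, and the data $(Y,X')$. The marginal likelihood $\E_\tau e^{-\|Y-A\theta\|^2/2}$ is at most one for all $\tau$. For $\tau$ near $\mathcal T$ it is at least
\[
e^{-\|Y\|^2-n}\,\P_\tau(|\theta_1|\le1)^n=e^{-o(N^2)}.
\]
By \eqref{eq:pin}, the posterior given $(Y,X')$ still concentrates on $|\tau-\tau_n|\le C/N$.

The ratio of the densities of $G_\tau$ and $G_{\tau_n}$ lies between $\tau/\tau_n$ and $\tau_n/\tau$. So for these $\tau$ we have $\sup|\psi_\tau-\psi_{\tau_n}|\lesssim1/N$, and the same bound holds for $m^\tau-m^{\tau_n}$. The first perturbation is absorbed in \eqref{eq:R}. Thus Lemma \ref{lem:main} holds conditionally on each such $\tau$, uniformly. Since $m_x^\tau\to1$ as $x\to\infty$ uniformly on $\mathcal T$, we get $M_{i_0}\to1$ if the answer is yes. If it is no, $M_{i_0}\le\alpha_-/2+o(1)$. \qed

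\subsubsection{Theorem \ref{thm:fnr}}

Use the random case without the probe, with $\eps=1$ and $u_n=t$ from Proposition \ref{prop:chi}(ii). Let $\mathcal P_n^1$ and $\mathcal P_n^0$ consist of the pairs built from the instances with answer yes and no. Assertion (iii) follows from Section \ref{sec:cost}.

We have $c\le3/(2\Delta_n)=o(t)$. By \eqref{eq:vbar}, for each fixed $y$ we have $\bar v>c$ on $[t-y,t+y]$ when $n$ is large. As $c\ge5/4$, Lemma \ref{lem:well} gives
\begin{equation}\label{eq:ab}
a\ge0,\qquad t-a\to\infty,\qquad b-t\to\infty,\qquad b\le\frac h{c-1}\le5t.
\end{equation}
In particular $d\delta\to0$.

Without the probe $\theta^*=D\mu$, where $(I-\Gamma)\mu=x$. By \eqref{eq:Q}, $\mu$ minimizes the $(1/8)$-strongly convex function $Q(u)-\|u\|^2/2$. At the point whose coordinates all equal $h/(c-1)$, the gradient of this function is $\lambda d^{-1}\nabla\tilde f(s)$. We have $\|\nabla\tilde f(s)\|\le2S(1+\|s\|_\infty)$, and at this point $d(1+\|s\|_\infty)\le10t$. By \eqref{eq:small} the gradient has norm $O(\omega t/\Delta_n)=o(1)$. Hence every coordinate of $\mu$ is $h/(c-1)+o(1)\ge b-o(1)$. With \eqref{eq:ab} and $t\ge\sqrt{2\ell}-o(1)$, this proves the claim on the size of the $kN$ signals.

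The least squares estimator has law $\mathcal N(\theta^*,(I-J)^{-1})$. Its variances are bounded on the support, so it misses a vanishing fraction of the signals. Its other coordinates are standard normal, so the expected number of false discoveries is $O(p_n/\sqrt\ell)$. This proves (i).

Finally fix $y$, and let $i$ belong to the block of a switch, with $|Z_i|\le y$. For $s\in\mathcal M$ and large $n$, \eqref{eq:ab} shows that the observation at $i$ is at least $t+1$ if the answer is yes, and at most $t-1$ in absolute value if it is no. By Lemma \ref{lem:main} and Proposition \ref{prop:chi}(ii), $M_i$ tends to $1$ or to $0$ respectively, uniformly over such $i$. The switches account for a fraction $r^2/k\to1$ of the signals. Letting $y\to\infty$ gives (ii). \qed

\section{Discussion}

A prior that shrinks noise almost completely and leaves signals almost untouched must pass abruptly from one behaviour to the other. The steepness of this passage is $\chi$, and $1/\chi$ is exactly the amount of collinearity that polynomial time algorithms can tolerate on all data. Whether the prior has an atom plays no role in itself. Continuous shrinkage priors may well be more convenient than spike and slab priors in a given application. In terms of the class of spectra on which computation can be guaranteed, the horseshoe has no advantage to first order.

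Some limits of these results should be kept in mind. The lower bounds assume $\mathsf{NP}\not\subset\mathsf{P/poly}$, and they are worst case in the design and in $\theta^*$. They say nothing about a random design, or about a parameter drawn from the prior. Theorem \ref{thm:hier} is proved for deterministic data only.

For random data, the threshold is sharp on $\mathcal F_n(\Delta)$. On the larger class $\mathcal D_n(\Delta)$, and for $K=1$, we only know that the problem is tractable below $2/\log(n/p_n)$ and hard above $\sqrt{\pi/\log(n/p_n)}$. We leave the range between these two values open.

\appendix

\section{Technical Lemmas}

The first lemma produces a double well with quantitative walls. We do not exclude further minima between the two wells, because the term $s_j(1-s_j)$ in $\tilde f$ takes care of them.

\begin{lem}\label{lem:well}
In the setting of Section \ref{sec:reduction}, assume \eqref{eq:hyp} and let $\omega\in(0,1)$. There exist $c$ with $1+\eps/4\le c\Delta\le1+\eps/2$, points $a<u_n<b$, an affine function $\mathcal L$ of slope $h$, and $\gamma>0$ such that, with $d=b-a$, the following hold.
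\begin{enumerate}
\item[(i)] The function $W(s)=cu^2/2-\Psi(u)-\mathcal L(u)$, where $u=a+ds$, satisfies
\[
W(0)=W(1)=0,\qquad W(s)\ge\gamma\,(\dist(s,[0,1])-\omega)_+^2 .
\]
\item[(ii)] The numbers $c$, $|a|$, $|b|$, $|h|$, $1/d$ and $\omega/\gamma$ are at most $n^{o(1)}$, uniformly in $\omega$. Moreover $\gamma\le\eps d^2/(8\Delta)$.
\item[(iii)] The interval $(a,b)$ contains every interval around $u_n$ on which $\Psi''>c$. For a scale mixture and $u_n\ge0$, we have $a\ge0$ and $b\le h/(c-1)\le cu_n/(c-1)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $c_0=(1+\eps/4)/\Delta$ and $c_1=(1+\eps/2)/\Delta$. For $c\in[c_0,c_1]$ put $F_c(u)=cu^2/2-\Psi(u)$. Let $\mathcal K_c$ be the closed set of points at which the tangent to $F_c$ lies everywhere below $F_c$. Since $c>1$, the function $F_c$ grows quadratically, so $\mathcal K_c$ is unbounded in both directions. This set increases with $c$, and it contains no point at which $\Psi''>c$.

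Let $(a_c,b_c)$ be the component of $\R\setminus\mathcal K_c$ containing $u_n$. Its length $d_c$ is nonincreasing in $c$. The convex envelope of $F_c$ is affine on this interval. So $F_c$ has a common tangent $\mathcal L_c\le F_c$ at $a_c$ and $b_c$, with slope $h_c$.

We first bound these quantities. For a fixed prior they are bounded, and $d_c\ge d_{c_1}>0$. Consider a scale mixture. The functions $\psi'(u)$ and $u-\psi'(u)$ are odd and nonnegative on $[0,\infty)$, and convolution with $\phi$ preserves this property. So $0\le\Psi'(u)\le u$ for $u\ge0$. It follows that $0\in\mathcal K_c$, that $a_c\ge0$, and that
\[
(c-1)b_c\le F_c'(b_c)=h_c=F_c'(a_c)\le cu_n .
\]
This gives (iii). By \eqref{eq:psi}, $c\le\Psi''(u_n)\lesssim1+u_n^2$ and $|\Psi'''(u)|\lesssim(1+|u|)^3$. As $\Psi''(u_n)-c_1\ge\eps/2$, we get $d_{c_1}\ge n^{-o(1)}$. The bounds on $c$, $a$, $b$, $h$ and $1/d$ in (ii) thus hold for every $c\in[c_0,c_1]$.

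We now choose $c$. Divide $[c_0,c_1]$ into $\lceil d_{c_0}/(\omega d_{c_1})\rceil$ intervals of equal length. One of them, say $[c',c]$, satisfies $d_{c'}-d_c\le\omega d_{c_1}\le\omega d_c$. Take this $c$, the corresponding $a$, $b$ and $\mathcal L$, and $\gamma=(c-c')d^2/2$. The bounds on $\gamma$ in (ii) follow.

It remains to prove the inequality in (i). Let $b'=b_{c'}$, which lies in $[b,b+\omega d]$. Since $b'\in\mathcal K_{c'}$, for all $u$ we have
\[
F_c(u)\ge F_c(b')+F_c'(b')(u-b')+\tfrac12(c-c')(u-b')^2 .
\]
Here $F_c(b')\ge\mathcal L(b')$. Also $F_c'(b')\ge h$, because $b'\in\mathcal K_c$ and $F_c'$ is nondecreasing on $\mathcal K_c$. So $F_c(u)-\mathcal L(u)\ge\frac12(c-c')(u-b')^2$ for $u\ge b'$. The same argument applies to the left of $a_{c'}$, and $F_c\ge\mathcal L$ everywhere.
\end{proof}

\begin{lem}\label{lem:ulln}
Let $Z_1,\dots,Z_N$ be independent standard normal variables. For every prior of the form \eqref{eq:prior}, with an absolute constant $C$,
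\[
\E\sup_{u\in\R}\frac1{1+u^2}\Big|\frac1N\sum_{i=1}^N\psi(u+Z_i)-\psi*\phi(u)\Big|\le CN^{-1/6}.
\]
\end{lem}

\begin{proof}
Let $\mathcal E(u)$ be the difference inside the absolute value, and let $u_1=N^{1/6}$. By \eqref{eq:psi}, $\E|\mathcal E(0)|\le N^{-1/2}$ and $\E|\mathcal E'(u)|\le\{(1+u^2)/N\}^{1/2}$. Integrating over $[-u_1,u_1]$ gives $\E\sup_{|u|\le u_1}|\mathcal E(u)|\le Cu_1^2N^{-1/2}$. For $|u|>u_1$ we use $|\psi(u+Z_i)-\psi(u)|\le|u||Z_i|+Z_i^2$. The supremum over this range then has expectation at most $C/u_1$.
\end{proof}

\section{Proof of Proposition \ref{prop:chi}}\label{app:chi}

By symmetry we take $x\ge0$. Let $T=x(1-\kappa)$ and $\varrho(x)=E_xT=x-\psi'(x)$, extended as an odd function. By \eqref{eq:psi} and Gaussian integration by parts,
\begin{equation}\label{eq:vT}
v(x)=m_x+\Var_x(T),\qquad\bar v(x)=1-\E\{Z_1\,\varrho(x+Z_1)\}.
\end{equation}

\subsection{Upper bounds}

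For $x\ge u_*$, Condition \ref{cond1} gives
\[
E_0\,e^{-xT/2}\ge\int_{[x,x+1]}(1+u)^{-1/2}e^{-x^2/(2+2u)}\,G(du)\ge e^{-K\ell-Cx}.
\]
The density of $P_x$ with respect to $P_0$ is proportional to $e^{-xT/2}$. So for every event $\mathcal A$ and every $y\ge0$,
\begin{equation}\label{eq:tail}
P_x(T\ge y,\ \mathcal A)\le P_0(\mathcal A)\,e^{K\ell+Cx-xy/2}.
\end{equation}
Integrating this bound, and using also $T\le x$, we get for all $x>0$
\begin{equation}\label{eq:T2}
E_xT^2\lesssim\min(x,\,1+\ell/x)^2\lesssim\ell .
\end{equation}
By \eqref{eq:vT}, $\chi\lesssim\ell$ and $\bar\chi\lesssim\sqrt\ell$. Moreover $v(x)=O(1)$ for $x\ge\ell$, and hence $\bar v(x)=O(1)$ for $x\ge2\ell$. The limits of $m_x$ in (i) follow from $m_x\le m_0e^{x^2/2}$ and $1-m_x\lesssim1/x+\ell/x^2$.

\subsection{Lower bounds}

Let $\mathcal S=\{\kappa>\ell^{-2}\}$ and $q_x=P_x(\mathcal S)$, a continuous nondecreasing function of $x$. Condition \ref{cond2} and Markov's inequality give $P_0(\mathcal S)\lesssim\ell^3e^{-\ell}$. Together with \eqref{eq:tail}, this yields
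\begin{equation}\label{eq:q}
q_x\lesssim\ell^3e^{x^2/2-\ell},\qquad1-q_x\le e^{K\ell+Cx-(1-\ell^{-2})x^2/2}\quad(x\ge u_*).
\end{equation}
The first bound holds for all $x$. So there is $t$ with $q_t=1/2$, and $\sqrt{2\ell}-o(1)\le t\le\sqrt{2K\ell}+O(1)$.

For $x\le t+1$, intermediate values of $\kappa$ are unlikely:
\[
P_x\Big(\ell^{-2}<\kappa\le\frac1{2K}\Big)\le P_0(\mathcal S)\,e^{(t+1)^2/(4K)}\le e^{-\ell/2+o(\ell)}.
\]
Under $P_t$, the events $\mathcal S^c$ and $\{\kappa>1/(2K)\}$ thus both have probability $1/2+o(1)$. Hence $v(t)\ge t^2\Var_t(\kappa)\gtrsim\ell$.

The logarithm of the odds of the second event against the first has derivative at least $x\{1/(2K)-\ell^{-2}\}$ in $x$. Therefore
\begin{equation}\label{eq:jump}
q_{t-y}\to0\quad\text{and}\quad q_{t+y}\to1\qquad\text{for each fixed }y\in(0,1].
\end{equation}
In particular $m_{t-1}\le\ell^{-2}+q_{t-1}\to0$, whereas $m_t\ge1/(4K)-o(1)$. So
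\[
\bar v(t)\ge\phi(1)\int_{t-1}^tv=\phi(1)\{tm_t-(t-1)m_{t-1}\}\gtrsim\sqrt\ell .
\]
Both suprema tend to infinity, so they are attained in $[0,2\ell]$. This proves (i).

\subsection{The case $K=1$}

We claim that, uniformly in $x\ge0$,
\begin{equation}\label{eq:two}
E_x\big(T-x\1_{\mathcal S^c}\big)^2=O(1).
\end{equation}
For $x>\ell$ this follows from \eqref{eq:T2}, since $x\1_{\mathcal S^c}\le2T$. For $x\le\ell$ we have $|T-x|\le1$ on $\mathcal S^c$, and it remains to bound $E_x(T^2\1_{\mathcal S})$. If $x\le\sqrt\ell$, this is at most $\ell q_x=o(1)$ by \eqref{eq:q}. If $x\ge\sqrt\ell$, then \eqref{eq:tail} with $\mathcal A=\mathcal S$ and $K=1$ bounds it by $C(1+x^{-1}\log\ell)^2=O(1)$.

From \eqref{eq:two},
\[
\Var_x(T)^{1/2}=x\sqrt{q_x(1-q_x)}+O(1),\qquad\varrho(x)=x(1-q_x)+O(1).
\]
The quantity $x^2q_x(1-q_x)$ is at most $x^2/4$, with equality at $x=t$. For each $\eps>0$, \eqref{eq:q} shows that $x^2(1-q_x)\to0$ uniformly on $x\ge(1+\eps)t$. Hence $\chi\sim t^2/4\sim\ell/2$.

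By \eqref{eq:jump} we get $m_{t+1}=1-\varrho(t+1)/(t+1)\to1$. Let $\varrho_0(x)=x\1\{|x|<t\}$. By \eqref{eq:q} and \eqref{eq:jump}, $\varrho-\varrho_0$ is $O(t)$ everywhere. It is $o(t)$ uniformly on the points at distance more than $y$ from $\pm t$, for each fixed $y>0$. We may therefore replace $\varrho$ by $\varrho_0$ in \eqref{eq:vT} with an error $o(t)$, uniformly in $x$. Since
\[
\E\{Z_1\,\varrho_0(x+Z_1)\}=\P(|x+Z_1|<t)-t\phi(x-t)-t\phi(x+t),
\]
we obtain \eqref{eq:vbar}, and $\bar\chi\sim t\phi(0)\sim\sqrt{\ell/\pi}$. \qed

\end{document}
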